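# Coordinate Dual Averaging over Unreliable Networks: The Regret of Lacking Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online convex optimization in which each agent controls one coordinate of a nonseparable objective and observes only its own partial derivative, taken at its own estimate of the joint action. Lee, Nedić and Raginsky obtained regret $O(\sqrt T)$ assuming Lipschitz gradients and uniformly bounded connectivity intervals. We show that either assumption can be relaxed, but not both. Without a bound on the smoothness, if the communication delay has a bounded $q$th moment over time, the minimax regret is of order $T^{\gamma}$, where $\gamma=\max\{\frac1{q+1},\frac{q+2}{2q+3}\}$. In particular, a bounded average delay gives $T^{3/5}$. The bounds are also tight in the number of agents and in the scale of the delay. Under independent link failures on a graph of diameter at least four, the minimax regret is of order $\sqrt{T\log T}$. The lower bounds come from the coordinated attack problem. The matching algorithm, **ODA-S**, puts each new iterate into use on a staggered schedule.

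## I. Introduction

In many networked systems the decision vector is divided among the agents, while the cost depends on all of it. An online version of this problem was introduced in [2]. Lee, Nedić and Raginsky [1] solved it with two variants of Nesterov's dual averaging [3], called ODA-C and ODA-PS. In both, agent $i$ keeps an estimate $\mathbf x_i(t)$ of the joint action and uses one number per round,
$$u_i(t)=\langle\nabla f_t(\mathbf x_i(t)),\mathbf e_i\rangle. \tag{1}$$
The same kind of signal has recently been used for coupled constraints on a fixed graph [4].

The vector $\mathbf u(t)=(u_1(t),\dots,u_n(t))$ is assembled from derivatives at different points, so it need not be a gradient anywhere. Two assumptions control it in [1]. Uniformly bounded connectivity intervals keep the estimates close together, and Lipschitz gradients then keep $\mathbf u(t)$ close to a gradient. We ask what regret is possible without these assumptions.

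The literature on delays suggests an answer. With delayed gradients, the regret is of the order of the square root of the total delay [5], [6], and this extends to networks of agents [7]. For separable objectives, nearly optimal network factors are known [8], and feedback delays again enter through their total [9]. One would therefore expect regret $O(\sqrt T)$ whenever the average delay is bounded.

For the signal (1) this is false. We prove the following rates, where $G$ is the Lipschitz constant of the gradients.

| Network | $G$ fixed | $G$ unrestricted |
|---|---|---|
| Uniformly bounded delay | $O(\sqrt T)$, known from [1] | $O(\sqrt T)$ |
| Independent link failures, diameter $\ge4$ | $O(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ |
| Bounded average delay | $O(\sqrt T)$ | $\Theta(T^{3/5})$ |

The reason is that a sharp bend of $f_t$ between two agents' estimates can hide a descent direction from both. The estimates must therefore agree almost exactly, yet they must change as the agents learn. Changing a shared value simultaneously over unreliable links is the coordinated attack problem [10], which is unsolvable because such links cannot create common knowledge [11]. Our main result, Theorem 5, determines the resulting regret for every moment $q>0$ of the delay. The exponent exceeds the one attainable with smooth objectives for every finite $q>(\sqrt5-1)/2$.

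Several ingredients come from distributed computing. The chain of indistinguishable executions in our lower bound is the classical one [10], [11]. We combine it with the block-constant losses used for delayed feedback [5]. Varghese and Lynch [12] showed that a random threshold reduces the probability of disagreement in one coordinated attack to about the reciprocal of the number of rounds. Our schedule adapts their idea, with the residue of the time index in place of the random threshold. Simultaneous agreement in dynamic or faulty systems is also studied in [13], [14], where disagreement is forbidden. Here it has a cost, which must be balanced against the cost of agreeing on an outdated point.

Section II gives the model. Section III presents a generic algorithm and a basic regret bound, and Section IV specializes them to **ODA-S**. Section V proves a basic lower bound, from which Section VI derives the minimax rates. Section VII concludes.

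**Notation:** The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$th unit vector, $x_i^k$ is the $k$th coordinate of $\mathbf x_i$, and $[n]=\{1,\dots,n\}$. Intervals of rounds consist of integers. Positive constants $c_q,C_q$ depend only on $q$ and may change between occurrences.

## II. Problem formulation

The agents form the set $\mathcal V=[n]$, and each acts in $\mathsf X=[-1,1]$. The class $\mathcal F$ consists of the differentiable convex functions on $\mathsf X^n$ with $\|\nabla f\|\le1$. For Lipschitz constant $L$ and an interval of length $D$, all regrets are multiplied by $LD/2$. The upper bounds that do not involve $G$ also hold for nondifferentiable $f$, with $\nabla f$ a fixed selection of subgradients of norm at most one.

Communication follows a sequence of digraphs $\mathcal G(t)$, unknown to the agents in advance. Round $t=1,\dots,T$ has three steps.

1. Each agent $i$ chooses an action $x^i(t)\in\mathsf X$ and an estimate $\mathbf x_i(t)\in\mathsf X^n$.
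2. Each agent learns its neighbors in $\mathcal G(t)$, sends arbitrary messages to its out-neighbors, and then receives those of its in-neighbors.
3. The environment, knowing everything that has happened so far, chooses $f_t\in\mathcal F$. Agent $i$ receives the signal (1).

This is the setting of ODA-PS, including the adaptive environment allowed in [1], except that we do not require $x^i(t)=x_i^i(t)$. Algorithms may use fresh random coins in each round. Once drawn, the coins are visible to all agents and to the environment. With $\mathbf x(t)=(x^1(t),\dots,x^n(t))$, the network regret is
$$R(T)=\sum_{t=1}^T f_t(\mathbf x(t))-\min_{\mathbf y\in\mathsf X^n}\sum_{t=1}^T f_t(\mathbf y).$$

The *delay* $d(t)$ is the least $d\ge1$ such that, during rounds $[t,t+d)$, a message can be relayed from every agent to every other. If this is impossible before the horizon ends, we put $d(t)=T+1-t$. Note that $t+d(t)$ is nondecreasing.

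The $B$-strong connectivity assumed in [1] implies $d(t)\le nB$ for all $t$. We replace it by a moment condition.

**Assumption 1.** For some $q\in(0,\infty)$ and some integer $\Delta\in[T]$,
$$\frac1T\sum_{t=1}^T d(t)^q\le\Delta^q.$$

Algorithms may know $n,T,q,\Delta$. Throughout, we write
$$N=\frac T\Delta,\qquad r=\min\{q,1\},\qquad \gamma=\max\Big\{\frac1{q+1},\ \frac{q+2}{2q+3}\Big\}.$$
The second term attains the maximum exactly when $q^2+q\ge1$. In all cases $\gamma\ge1/(1+r)\ge1/2$.

## III. The basic algorithm and regret bound

Fix a step size $\alpha>0$, let $\Pi$ be the Euclidean projection onto $\mathsf X^n$, and define the centralized iterate
$$\bar{\mathbf x}(t)=\Pi\Big(-\alpha\sum_{s<t}\mathbf u(s)\Big).$$
We use the standard dual averaging inequality [3], [15]: for arbitrary vectors $\mathbf u(t)$ and all $\mathbf y\in\mathsf X^n$,
$$\sum_{t=1}^T\langle\mathbf u(t),\bar{\mathbf x}(t)-\mathbf y\rangle\le\frac n{2\alpha}+\frac\alpha2\sum_{t=1}^T\|\mathbf u(t)\|^2. \tag{2}$$

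Agent 1 acts as a leader and divides time into phases $[t_k,t_{k+1})$ of lengths $\ell_k$. Here $t_0=t_1=1$, and the last phase is cut off at the horizon. The rules are as follows.

- At the start of round $t_k$, the leader issues *announcement $k$*. It contains $t_k$, the vector $\mathbf v_k=\bar{\mathbf x}(t_{k-1})$, and a set $S_k\subseteq[t_k,T]$ of rounds in which this vector is to be used. The values $\mathbf v_1=\mathbf 0$ and $S_1=[T]$ are known to everyone in advance.
- On receiving announcement $k$, agent $i$ replies with $\sum_{s<t_k}u_i(s)$. In every round, each agent forwards the latest announcement it knows and the replies to it that it knows.
- Phase $k+1$ begins in the first round $t\ge t_k+\Delta$ at whose start the leader holds all replies. The leader can then compute $\mathbf v_{k+1}$.
- In round $t$, agent $i$ finds the latest announcement $k$ known to it with $t\in S_k$. It sets $\mathbf x_i(t)=\mathbf v_k$ and plays $x^i(t)=x_i^i(t)$.

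Messages contain $O(n)$ numbers, as in ODA-PS. It remains to choose the sets $S_k$. Let $k(t)$ be the largest $k$ with $t\in S_k$, and put
$$A=\sum_{t=1}^T\big(t-t_{k(t)-1}\big),\qquad U=\sum_{k\ge2}\big|S_k\cap[t_k,t_{k+1})\big|.$$
Thus $A$ is the total age of the scheduled vectors. The number $U$ counts the rounds whose scheduled vector may not yet have reached everyone.

**Theorem 1.** *For every graph sequence and every choice of the sets $S_k$,*
$$R(T)\le\frac n{2\alpha}+\alpha\big(T+\sqrt2\,A\big)+5\sqrt n\,U.$$

*Proof.* During phase $k$, everyone knows announcements $1,\dots,k-1$. The estimates in any round therefore take at most two values, and $\|\mathbf u(t)\|\le\sqrt2$. Since $\Pi$ is nonexpansive,
$$\|\bar{\mathbf x}(t)-\bar{\mathbf x}(s)\|\le\sqrt2\,\alpha|t-s|. \tag{3}$$

In a round not counted by $U$, all estimates and the joint action equal $\mathbf v_{k(t)}$. Then $\mathbf u(t)=\nabla f_t(\mathbf x(t))$, so convexity and (3) give
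$$f_t(\mathbf x(t))-f_t(\mathbf y)\le\langle\mathbf u(t),\bar{\mathbf x}(t)-\mathbf y\rangle+\sqrt2\,\alpha\,(t-t_{k(t)-1}).$$
In any other round, the left side exceeds the inner product by at most $(2+2\sqrt2)\sqrt n\le5\sqrt n$, because $\mathsf X^n$ has diameter $2\sqrt n$. Sum over $t$ and apply (2). $\square$

The phase lengths are controlled by the delays.

**Lemma 1.** *For every $p>0$,*
$$\sum_k\ell_k^{1+p}\le T\Delta^p+2^p(1+p)\sum_{t=1}^T d(t)^p.$$
*Under Assumption 1, it follows that*
$$\sum_k\ell_k^{1+q}\le C_qN\Delta^{1+q},\qquad \sum_k\ell_k^{1+r}\le5N\Delta^{1+r},\qquad \sum_k\ell_k^2\le25\Delta^2N^{2/(1+r)}. \tag{4}$$

*Proof.* Phases of length at most $\Delta$ contribute at most $T\Delta^p$. A longer phase lasts no longer than one broadcast followed by one collection of replies. It is thus a disjoint union of at most two intervals $[s,s+h)$ with $h\le d(s)$. On such an interval $d(s+j)\ge h-j$, so the sum of $d(t)^p$ over it is at least $h^{1+p}/(1+p)$. The first claim follows from $(h+h')^{1+p}\le2^p(h^{1+p}+h'^{1+p})$.

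By Jensen's inequality, Assumption 1 also holds with $r$ in place of $q$. Taking $p=q$ and $p=r$ gives the first two bounds in (4). The third follows from $\sum_k\ell_k^2\le(\sum_k\ell_k^{1+r})^{2/(1+r)}$. $\square$

Simple schedules suffice if either assumption of [1] is kept, or if the signal is slightly enriched.

**Theorem 2.**

*(a) If $d(t)\le\Delta$ for all $t$, then the choice $S_k=[t_k+2\Delta,T]$ for $k\ge2$ and $\alpha=\sqrt{n/(20\Delta T)}$ gives $R(T)\le5\sqrt{n\Delta T}$.*

*(b) If the gradients are $G$-Lipschitz, then on every graph sequence the choice $S_k=[t_k,T]$ gives*
$$R(T)\le\frac n{2\alpha}+10\alpha(1+\sqrt n\,G)\sum_k\ell_k^2.$$

*(c) If each agent may evaluate its partial derivative at two points per round, then the bound in (b) is attainable with $G=0$ for the whole class $\mathcal F$.*

*Proof.* (a) Every phase has length at most $2\Delta$, so $U=0$. For $t>2\Delta$, the index $k(t)$ is the phase containing $t-2\Delta$. Hence $A\le6\Delta T$, and Theorem 1 applies.

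(b) Put $\mathbf v_0=\mathbf 0$, $\ell_{-1}=\ell_0=0$, and $\epsilon_k=\sqrt2\alpha(\ell_{k-2}+\ell_{k-1}+\ell_k)$. In a round $t$ of phase $k$, each estimate is $\mathbf v_{k-1}$ or $\mathbf v_k$. By (3), the points $\mathbf v_k$, $\mathbf x(t)$ and $\bar{\mathbf x}(t)$ all lie within $\epsilon_k$ of $\mathbf v_{k-1}$. Therefore
$$f_t(\mathbf x(t))-f_t(\mathbf y)\le\langle\nabla f_t(\mathbf v_{k-1}),\bar{\mathbf x}(t)-\mathbf y\rangle+2\epsilon_k. \tag{5}$$
Also $\|\mathbf u(t)-\nabla f_t(\mathbf v_{k-1})\|\le G\epsilon_k$, so replacing the gradient in (5) by $\mathbf u(t)$ costs at most $2\sqrt nG\epsilon_k$. Now use (2), together with $\sum_k\ell_k\epsilon_k\le3\sqrt2\alpha\sum_k\ell_k^2$ and $T\le\sum_k\ell_k^2$.

(c) Each agent plays as in (b) and evaluates its derivative at the last two vectors it knows. In phase $k$, one of these is $\mathbf v_{k-1}$. Redefine $\mathbf u(t)=\nabla f_t(\mathbf v_{k-1})$. By the time an agent has to report these values, it knows the relevant phase boundaries and can select the correct evaluations. Then (5) applies with no replacement error. $\square$

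By (4), parts (b) and (c) give regret $O(T^{1/(1+r)})$ for a suitable $\alpha$. This is $O(\sqrt T)$ when the average delay is bounded.

## IV. ODA-S and its regret bound

We return to one evaluation per round and no bound on $G$. We call the resulting algorithm **ODA-S** (Online Dual Averaging with a Staggered schedule).

### A. ODA-S

Each announcement takes effect after a waiting period, and only in certain residue classes of rounds. An outage that interrupts it then spoils only those classes. After a long phase, the leader updates more classes and waits longer.

Set
$$\alpha=\frac{\sqrt n}{\Delta N^\gamma},\qquad M=\lceil\Delta N^{2\gamma-1}\rceil.$$
For each phase $k$, define
$$\lambda_k=\max\{1,\ell_k/\Delta\},\qquad m_k=\min\{M,\lceil\Delta\lambda_k^{1-r}\rceil\},\qquad \tau_k=M\lceil\lambda_k^r\rceil.$$
Traverse the residues modulo $M$ cyclically. Let $Q_1$ consist of the first $m_1$ residues, $Q_2$ of the next $m_2$, and so on. When phase $k$ ends, the leader announces
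$$S_{k+1}=\{t\in[t_{k+1}+\tau_k,T]:\ t\bmod M\in Q_k\}. \tag{6}$$

### B. Full regret analysis

We bound the two quantities in Theorem 1 in turn.

**Lemma 2.** *Under Assumption 1, $U\le C_q\Delta N^\gamma$.*

*Proof.* The set $S_{k+1}$ misses phase $k+1$ unless $\ell_{k+1}>\tau_k$. In that case, since $\tau_k\ge M$, the intersection has size at most
$$m_k\Big\lceil\frac{\ell_{k+1}-\tau_k}M\Big\rceil\le\frac{m_k\ell_{k+1}}M\le\frac{m_k\ell_{k+1}^{1+q}}{M\tau_k^q}\le\frac{2\Delta}{M^{1+q}}\,\lambda_k^{1-r-rq}\,\ell_{k+1}^{1+q}.$$
Summing and using (4), we obtain
$$U\le C_q\Delta N^{1-(2\gamma-1)(1+q)}\max_k\lambda_k^{1-r-rq}.$$

If $q^2+q\ge1$, then $1-r-rq\le0$, so the maximum is at most one. Moreover $2\gamma-1=1/(2q+3)$, so the exponent of $N$ equals $\gamma$.

If $q^2+q<1$, then $r=q$ and $(2\gamma-1)(1+q)=1-q$. By (4), $\lambda_k\le5N^{1/(1+q)}$. The total exponent of $N$ is then
$$q+\frac{1-q-q^2}{1+q}=\frac1{1+q}=\gamma.\qquad\square$$

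**Lemma 3.** *Under Assumption 1, $A\le525\,\Delta^2N^{2\gamma}$.*

*Proof.* Call phases $j\le k$ *near* if $m_{j+1}+\dots+m_{k-1}<M$, where an empty sum is zero. We first show that
$$A\le5\sum_{j\le k\ \mathrm{near}}\ell_j\ell_k. \tag{7}$$

The number $A$ counts the pairs $(s,t)$ with $t_{k(t)-1}\le s<t$. Let $s$ lie in phase $j$ and $t$ in phase $j'$. The pairs for which $j,j'$ are near number at most $\sum_{\mathrm{near}}\ell_j\ell_{j'}$.

For any other pair, the sets $Q_{j+1},\dots,Q_{j'-1}$ cover all residues. Let $k$ be the least index with $j<k<j'$ and $t\bmod M\in Q_k$. By minimality, $j$ and $k$ are near. We cannot have $t\in S_{k+1}$, since this would give $t_{k(t)-1}\ge t_k>s$. By (6), $t$ therefore lies in $[t_{k+1},t_{k+1}+\tau_k)$. The number of rounds in this interval with residue in $Q_k$ is at most
$$m_k\tau_k/M\le4\Delta\lambda_k=4\ell_k,$$
where we used that phase $k$ is not the last. This proves (7).

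Next,
$$2\ell_j\ell_k\le\ell_j^2\frac{m_k}{m_j}+\ell_k^2\frac{m_j}{m_k}.$$
For fixed $j$, the sum of $m_k$ over the near phases $k\ge j$ is at most $3M$. The same holds with the roles reversed. Hence $A\le15M\sum_k\ell_k^2/m_k$. Since $1/m_k\le1/M+\Delta^{-r}\ell_k^{r-1}$, the bounds (4) give
$$A\le15\Big(\sum_k\ell_k^2+M\Delta^{-r}\sum_k\ell_k^{1+r}\Big)\le15\big(25\Delta^2N^{2\gamma}+5MT\big).$$
Finally, $MT\le2\Delta^2N^{2\gamma}$. $\square$

**Theorem 3.** *Under Assumption 1, for every sequence $f_1,\dots,f_T\in\mathcal F$, the deterministic algorithm **ODA-S** satisfies*
$$R(T)\le C_q\sqrt n\,\Delta\,(T/\Delta)^\gamma.$$

*Proof.* Substitute Lemmas 2 and 3 into Theorem 1, and use $T\le\Delta^2N^{2\gamma}$. $\square$

For $q=1$ and fixed $\Delta$, the waiting period is about $T^{1/5}$ times the preceding phase length. Each announcement updates a fraction of about $T^{-1/5}$ of the rounds.

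## V. The basic lower bound

### A. The cost of a disagreement

Consider two agents and restrict attention to their two coordinates. Let $(x,x')$ be their actions, and let $(a,a')$ and $(b,b')$ be their estimates. All three points lie in $[-1,1]^2$. The next lemma constructs losses that neither agent can detect.

**Lemma 4.** *Let $\delta>0$. There are convex $1$-Lipschitz functions $h^{\mathbf c}$ on $\mathbb R^2$, indexed by the corners $\mathbf c\in\{\pm1\}^2$ and having $O(1/\delta)$-Lipschitz gradients, such that*
$$\partial_1h^{\mathbf c}(a,a')=\partial_2h^{\mathbf c}(b,b')=0$$
*and*
$$\Gamma:=\sum_{\mathbf c}\big[h^{\mathbf c}(x,x')-h^{\mathbf c}(\mathbf c)\big]\ge\begin{cases}1-\max\{|x|,|x'|\}&\text{if }|a-b|>\delta,\\ |x-a|-\delta&\text{otherwise.}\end{cases}$$

*Proof.* By smoothing we mean convolution with a fixed smooth symmetric probability density, scaled to have support radius $\delta/8$. It turns a convex $1$-Lipschitz function into one whose gradient is $O(1/\delta)$-Lipschitz. Any $h^{\mathbf c}$ not specified below is zero.

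Suppose that $|a-b|>\delta$. Choose signs $s,s'$ with $s(b-a)>0$ and $s'(a'-b')\ge0$, and let
$$h(\xi,\xi')=\max\Big\{s\Big(\xi-\frac{a+b}2\Big),\ s'\Big(\xi'-\frac{a'+b'}2\Big)\Big\}.$$
At $(a,a')$ the second term exceeds the first by more than $\delta/2$. Thus $h$ does not depend on $\xi$ within distance $\delta/4$ of that point. In the same way, $h$ does not depend on $\xi'$ within distance $\delta/4$ of $(b,b')$.

Moving from $(x,x')$ to $\mathbf c=(-s,-s')$ lowers the two terms by $1+sx$ and $1+s'x'$. It therefore lowers $h$, and every translate of $h$, by at least $1-\max\{|x|,|x'|\}$. For this corner, let $h^{\mathbf c}$ be the smoothing of $h$.

Now suppose that $|a-b|\le\delta$. If $|x-a|\le\delta$, the zero functions suffice. Otherwise put $s=\operatorname{sign}(x-a)$. For the two corners with first coordinate $-s$, use the smoothing of $\max\{s(\xi-\frac{x+a}2),0\}$. This function does not depend on $\xi'$, vanishes near $\xi=a$ and at $\xi=-s$, and equals $|x-a|/2$ at $\xi=x$. $\square$

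### B. Regret under linked communication patterns

Fix $\nu$ disjoint ordered pairs $(i,j)$ of agents, and divide time into blocks of $\tau$ rounds. A *pattern* is a sequence of $\tau$ graphs. Let $H_0$ be the pattern with no edges.

Run a block under two patterns, from the same states and with the same coins. Suppose that in both runs each agent's signal is the same function of the time and of its own current action. The patterns are *indistinguishable to agent $i$* if, in every such experiment, $i$ sees the same neighbors, messages and signals in both runs.

A family $\mathcal H$ of patterns containing $H_0$ is *linked* if the following holds for each pair $(i,j)$. Every $H\in\mathcal H$ is joined to $H_0$ by a chain in $\mathcal H$ whose consecutive members are indistinguishable to $i$ or to $j$.

We consider random graph sequences, independent of the coins, in which some blocks are designated *live*. Whether a block is live is determined by the earlier graphs.

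**Theorem 4.** *Let $\mathcal H$ be linked, with $|\mathcal H|\le T$. Suppose that, given the earlier graphs, each live block carries a pattern from $\mathcal H$, and each member of $\mathcal H$ has probability at least $\pi$. Suppose also that, with probability at least $1/2$, at least $J$ blocks are live, where $\pi J\ge1$. Then for every algorithm there is an environment, whose losses have $O(T^2)$-Lipschitz gradients, such that*
$$\mathbb E R(T)\ge\frac{\sqrt\nu\,\tau}{30000}\min\{\pi J,\sqrt J\}.$$

*Proof.* We construct five environments that produce identical signals, and we bound the sum of their regrets. Put
$$\delta=10^{-4}T^{-2},\qquad\rho=\tau\sqrt J,\qquad\kappa=\frac1{3\sqrt\nu},\qquad\chi(x)=\operatorname{sign}(x)\,\mathbf 1\{|x|>1/2\}.$$

*Step 1: the signals.* Unpaired agents receive zero. Each pair $(i,j)$ has its own sequence $\sigma(t)\in\{-1,0,1\}$ and receives
$$u_i(t)=\kappa\big(\sigma(t)/5+\chi(x^i(t))\big),\qquad u_j(t)=\kappa\,\chi(x^j(t)). \tag{8}$$
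We suppress the pair from the notation. Let $a(t)=x_i^i(t)$ and $b(t)=x_j^i(t)$ be its two estimates of coordinate $i$. Let $Z$ be the sum of $\sigma$ before the current block. The block is *active* for the pair if it is live and $|Z|<\rho$. Outside active blocks, $\sigma(t)=0$.

During a live block, the environment simulates the algorithm under every $H\in\mathcal H$. Each simulation starts from the true states and uses the true coins. Its signals follow (8), with its own simulated actions and with the same sequences $\sigma$. Denote the simulated estimates by $a_H(t)$ and $b_H(t)$. They depend only on the coins up to round $t$ and on earlier values of the sequences $\sigma$.

Call round $t$ *contested* if $|a_H(t)-b_H(t)|>\delta$ for some $H\in\mathcal H$. Put
$$\omega(t)=b_{H_0}(t)+\frac Z{10\rho}.$$
At the start of an active block, the environment privately draws a uniform sign $\eta$. It sets
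$$\sigma(t)=\begin{cases}\eta&\text{if $t$ is uncontested and }\eta\,\omega(t)\ge0,\\0&\text{otherwise.}\end{cases}$$
This rule is causal. We record three facts.

- **(F1)** In an uncontested round, $|a_H(t)-b_{H_0}(t)|\le T\delta$ for all $H$. Indeed, take a chain without repetitions from $H$ to $H_0$. Along it the sets $\{a_{H'}(t),b_{H'}(t)\}$ have diameter at most $\delta$, and consecutive sets intersect.
- **(F2)** The values $\omega(t)$ in the block are independent of $\eta$. Indeed, under $H_0$ agent $j$ is isolated, and its signal does not involve $\sigma$.
- **(F3)** Given the history before the block, the simulations are independent of the true pattern. The true execution is the simulation for that pattern.

*Step 2: the losses.* The environments are indexed by $\mathbf c\in\{\pm1\}^2$ and by $0$. In round $t$, apply Lemma 4 to each pair's actions $(x,x')=(x^i(t),x^j(t))$ and to its estimates. Put $h^0=0$. In environment $\mathbf c$, the loss $f_t(\boldsymbol\xi)$ is the sum over pairs of
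$$\kappa\Big[\big(\sigma(t)/5+\chi(x)\big)\xi_i+\chi(x')\,\xi_j+h^{\mathbf c}(\xi_i,\xi_j)\Big].$$
It is convex, and its gradient has norm at most $\kappa\sqrt\nu\,\big(\sqrt{(6/5)^2+1}+1\big)<1$. By Lemma 4, all five environments produce the signals (8), and hence the same execution.

Let $Z_T=\sum_t\sigma(t)$ and $y=-\operatorname{sign}Z_T$. In a corner environment, compare with the point that places every pair at $\mathbf c$. In environment $0$, place each pair at its own point $(y,0)$. The four corners sum to zero. Thus one pair and one round contribute to the sum of the five regrets $\kappa$ times
$$\sigma(t)x-\frac{\sigma(t)y}5+\big[\chi(x)(5x-y)+5\chi(x')x'\big]+\Gamma.$$
The bracket is nonnegative, and it is at least $3/2$ when $\max\{|x|,|x'|\}>1/2$.

If $|a(t)-b(t)|>\delta$, then $\sigma(t)=0$, and by Lemma 4 the bracket plus $\Gamma$ is at least $1/2$. Otherwise Lemma 4 gives $\sigma(t)x+\Gamma\ge\sigma(t)a(t)-\delta$. The five regrets therefore sum to at least $\kappa\sum_{\mathrm{pairs}}V$, where
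$$V=\sum_{t=1}^T\Big[\sigma(t)a(t)+\tfrac12\mathbf 1\{|a(t)-b(t)|>\delta\}\Big]+\frac{|Z_T|}5-T\delta. \tag{9}$$

*Step 3: the expectation of $V$.* Since $\tau\le\rho$, we have $|Z_T|\le2\rho$. Consequently,
$$\frac{|Z_T|}5\ge\frac{|Z_T|}{10}+\frac{Z_T^2}{20\rho}.$$
Let $Y$ be the sum of $\sigma$ within a block, so that $Z_T^2=\sum_{\mathrm{active}}(2ZY+Y^2)$. By (F1) and the choice of $\sigma$,
$$\sigma(t)\Big(a(t)+\frac Z{10\rho}\Big)\ge\sigma(t)\omega(t)-T\delta\ge-T\delta.$$
Substituting into (9) gives
$$V\ge\frac{|Z_T|}{10}+\sum_{\mathrm{active}}\Big[\frac{Y^2}{20\rho}+\frac12\#\{t\text{ in the block}:|a(t)-b(t)|>\delta\}\Big]-2T^2\delta. \tag{10}$$

Fix an active block, and let $W$ be its number of contested rounds. By (F3), given the simulations, the count in (10) has expectation at least $\pi W$. By (F2), with probability at least $1/2$ we have $\eta\,\omega(t)\ge0$ in at least half of the block. In that event $|Y|+W\ge\tau/2$, so one of $|Y|$ and $W$ is at least $\tau/4$. Given the history before the block, the bracket in (10) thus has expectation at least
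$$g=\frac12\min\Big\{\frac{\tau^2}{320\rho},\frac{\pi\tau}8\Big\}.$$

When at least $J$ blocks are live, either at least $J$ are active or $|Z_T|\ge\rho$. Hence
$$\mathbb EV\ge\frac12\min\Big\{gJ,\frac\rho{10}\Big\}-2\cdot10^{-4}\ge\frac\tau{1280}\min\{\pi J,\sqrt J\}-2\cdot10^{-4}.$$
Since $\tau\min\{\pi J,\sqrt J\}\ge1$, this is at least $\frac\tau{2000}\min\{\pi J,\sqrt J\}$. One of the five environments has expected regret at least $\kappa\nu/5=\sqrt\nu/15$ times this quantity. $\square$

The two terms reflect the two choices open to an algorithm. If its estimates respond to the current block, some pattern makes them disagree, at a total cost of order $\tau\pi J$. If they do not respond, it pays the delayed-feedback cost $\tau\sqrt J$.

## VI. The minimax regret

### A. Delays with a bounded moment

Let $R^*(T)$ be the infimum over algorithms of the supremum of $\mathbb ER(T)$. The supremum is over environments and over graph sequences satisfying Assumption 1.

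**Theorem 5.** *For all $q\in(0,\infty)$, $n\ge3$ and $6\le\Delta\le T$,*
$$c_q\sqrt n\,\Delta\,(T/\Delta)^\gamma\le R^*(T)\le C_q\sqrt n\,\Delta\,(T/\Delta)^\gamma.$$
*The lower bound holds even for undirected graphs and losses with $O(T^2)$-Lipschitz gradients.*

*Proof.* The upper bound is Theorem 3. For the lower bound, take $\nu=\lfloor(n-1)/2\rfloor\ge n/4$ pairs. Let $\mathcal V_1$ and $\mathcal V_2$ be the sets of their first and second members. At least one agent is unpaired.

Let $\mathcal G_1$ be complete on $\mathcal V\setminus\mathcal V_2$, with $\mathcal V_2$ isolated. Define $\mathcal G_2$ symmetrically. The *normal* sequence alternates between $\mathcal G_1$ and $\mathcal G_2$ in frames of $\beta=\lfloor\Delta/6\rfloor\ge\Delta/12$ rounds. Any $3\beta$ consecutive normal rounds let every agent reach every other through an unpaired agent. An *outage* replaces an interval of this sequence by empty graphs.

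Suppose there are at most $K$ outages, separated by at least $3\beta$ normal rounds. Suppose each has length at most $\tau$, where $\tau\ge6\beta$. Then $d(t)\le3\beta\le\Delta/2$ unless $[t,t+3\beta)$ meets an outage. This happens for at most $2\tau$ values of $t$ per outage, and for these $d(t)\le\tau+6\beta\le2\tau$. Assumption 1 therefore holds if
$$K(2\tau/\Delta)^{1+q}\le\theta N,\qquad\text{where }\theta=1-2^{-q}. \tag{11}$$
We first assume $N\ge N_0(q)$, with $N_0(q)$ sufficiently large.

*One long outage.* Start with a single outage of length
$$\tau=\Big\lfloor\frac\Delta2(\theta N)^{1/(1+q)}\Big\rfloor\ge6\beta.$$
Then (11) holds with $K=1$. Theorem 4, with $\mathcal H=\{H_0\}$ and $\pi=J=1$, gives
$$R^*(T)\ge c_q\sqrt n\,\Delta N^{1/(1+q)}.$$

*Many short outages.* Put
$$m=2\lceil N^{1/(2q+3)}\rceil,\quad\tau=m\beta,\quad J=\lfloor N/m\rfloor,\quad K=\lfloor\theta N/m^{1+q}\rfloor,\quad\pi=\frac K{2mJ}.$$
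For large $N$ we have $6\le m<T$, $K\le J$ and $\pi J\ge1$. Also $2J\tau\le T$, and (11) holds because $2\tau/\Delta\le m$.

For $0\le k\le m$, let $H_k$ be normal in its first $k$ frames and empty afterwards. The patterns $H_{k-1}$ and $H_k$ agree before frame $k$. From that frame on, one of the sets $\mathcal V_1,\mathcal V_2$ is isolated in both patterns, so its members cannot distinguish them. Thus $\mathcal H=\{H_0,\dots,H_m\}$ is linked.

Declare each of the blocks $1,3,\dots,2J-1$ live if fewer than $K$ outages precede it. In a live block, choose each of $H_0,\dots,H_{m-1}$ with probability $\pi$. Choose $H_m$ with the remaining probability, which is at least $1/2$. All other rounds are normal.

Every realization satisfies Assumption 1. The expected number of outages is at most $Jm\pi=K/2$. By Markov's inequality, all $J$ of these blocks are live with probability at least $1/2$. Theorem 4 now gives
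$$R^*(T)\ge\frac{\sqrt\nu\,\beta}{30000}\min\{K/2,\ m\sqrt J\}\ge c_q\sqrt n\,\Delta N^{(q+2)/(2q+3)}.$$

*Short horizons.* If $N<N_0(q)$, use one initial outage of length $\beta$. Then $d(t)\le4\beta\le\Delta$ for all $t$. Theorem 4, with $\tau=\beta$ and $\pi=J=1$, gives a lower bound of order $\sqrt n\,\Delta$. This suffices after decreasing $c_q$. $\square$

For $q=1$, the minimax regret is thus of order $n^{1/2}\Delta^{2/5}T^{3/5}$. For $q\ge(\sqrt5-1)/2$, the exponent equals $\frac12+\frac1{4q+6}$, so no finite moment restores the rate $\sqrt T$.

### B. Independent link failures

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and a connected undirected graph $(\mathcal V,\mathcal E)$ of diameter at least four. Suppose that each edge is absent in each round independently with probability $\varepsilon$. Then the minimax expected regret over $\mathcal F$ is $\Theta(\sqrt{T\log T})$, with constants depending on the graph and on $\varepsilon$.*

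*Proof.* For the upper bound, let $B=\lceil\log(|\mathcal E|T^2)/\log(1/\varepsilon)\rceil$. With probability at least $1-1/T$, every edge appears in every window of $B$ rounds within the horizon. In that event $d(t)\le nB$, and Theorem 2(a) applies with $\Delta=nB$. Otherwise the regret is at most $2\sqrt n\,T$.

For the lower bound, take one pair $(i,j)$ at distance at least four. Let $\mathcal H$ contain all patterns of $\tau$ subgraphs. Any pattern can be reduced to $H_0$ by repeatedly deleting an edge from its last nonempty round. A deletion is noticed only by the endpoints of the edge and their neighbors, since no later messages are sent. These agents are within distance three of each other, so they do not include both $i$ and $j$. Hence $\mathcal H$ is linked.

Put $\mu=\min\{\varepsilon,1-\varepsilon\}$ and
$$\tau=\Big\lfloor\frac{\log T}{4|\mathcal E|\log(1/\mu)}\Big\rfloor.$$
Every pattern has probability at least $\mu^{|\mathcal E|\tau}\ge\pi:=T^{-1/4}$. In particular, $|\mathcal H|\le T$. Declare all $J=\lfloor T/\tau\rfloor$ blocks live. For large $T$ we have $\pi J\ge\sqrt J$, and Theorem 4 gives a lower bound of order $\sqrt{\tau T}$. $\square$

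In this model $\mathbb E\,d(t)=O(1)$, because any $n-1$ rounds with all edges present suffice to relay every message. Lemma 1, with $p=\Delta=1$, and Theorem 2(b) therefore give expected regret $O(\sqrt T)$ for fixed $G$.

**Remark.** The diameter condition is used only because agents learn their neighbors before sending. Suppose instead that the two directions of each edge fail independently and that senders are not told of failures. Then deleting an arc is noticed only by its receiver, and the same proof covers every connected graph with $n\ge2$.

**Remark.** The lower bounds use the adaptivity of the environment. Suppose that the losses and graphs are fixed in advance. Each agent can then pick one of the two points in Theorem 2(c) at random. It later reports twice its signal if it picked $\mathbf v_{k-1}$, and zero otherwise. The reported vector has norm at most $2$ and conditional mean $\nabla f_t(\mathbf v_{k-1})$. The proof of Theorem 2(c) then gives the same bound in expectation, up to a constant factor.

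## VII. Conclusion

When a gradient is assembled from partial derivatives evaluated by different agents, the total delay does not determine the regret. The agents must also agree on where to evaluate. Over unreliable links this raises the minimax regret to $\sqrt{T\log T}$ under independent failures and to $T^{3/5}$ under a bounded average delay. **ODA-S** attains the optimal rate for every moment of the delay. A uniform bound on the delay, a fixed smoothness constant, or a second evaluation per round removes the extra cost.

Two questions remain open. **ODA-S** uses the values of $q$ and $\Delta$, and we do not know whether the same rates are attainable without them. We also have not determined the minimax regret for values of $G$ between a constant and order $T^2$.
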